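# Exact Limits of FSQ Optimality for Continuous Diffusion for Categorical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In continuous diffusion for categorical data, the positions of token embeddings determine how well tokens can be told apart. Popov et al. (2026) proved that slightly moving one entry of a Finite Scalar Quantization (FSQ) codebook lowers its average squared nearest neighbour distance, and they conjectured global optimality. We allow all entries to move at once. Base2 FSQ turns out to be the unique global maximizer exactly in dimensions $n\le3$. For $n\ge7$ its radius of strict optimality is exactly $4/n$. Base3 FSQ has radius of order $1/n$ and is never globally optimal. We also study their Best Accuracy Hypothesis. In every dimension, base2 FSQ is the unique most accurate codebook when the noise is strong. In high dimensions this property is lost at a sharp threshold, where the signal-to-noise amplitude ratio is $(1+o(1))\sqrt{\pi/2}\,(\ln n)^2/n$.

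## 1. Introduction

Continuous Diffusion for Categorical Data (CDCD; Dieleman et al., 2022) generates tokens by running a diffusion on their embeddings. Finite Scalar Quantization (Mentzer et al., 2024) places these embeddings on a grid in a cube. It is natural to ask whether another arrangement in the same cube would serve the diffusion better.

Popov et al. (2026) proposed two criteria for this question. The first is the average squared distance to the nearest neighbour, which measures the separation of reverse diffusion paths. Their main theorem says that it decreases under a small perturbation of a single FSQ embedding. The criterion is not smooth, so this does not imply optimality under joint perturbations. Global optimality was left as a conjecture. The second criterion is the accuracy of an optimally trained model. They proved that FSQ maximizes it in dimension one and conjectured the same for all dimensions.

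This paper makes three contributions: (i) we prove strict optimality under joint perturbations and find how large they may be, exactly so for base2 with $n\ge7$; (ii) we list all cases in which base2 or base3 FSQ is the unique global maximizer; (iii) we prove global optimality of base2 FSQ for accuracy in an asymptotically sharp range of noise levels. One case of the distance conjecture is settled only in its strict form. For base2 with $n=4$ another codebook ties with FSQ, and we do not know whether any codebook beats it.

Sections 2 and 3 give earlier work and definitions. The theorems are stated in Section 4, competing codebooks are built in Section 5, and Section 6 lists what remains open. The other proofs are in the appendices.

## 2. Related Work

Apart from Popov et al. (2026), the closest results come from discrete geometry and channel coding.

### 2.1 Nearest Neighbour Distances

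Answering a question of Amdeberhan, Pinelis (2019) proved that the squared nearest neighbour distances of points in an $a\times b$ rectangle sum to at most $2a^2+2b^2$. This already gives the optimal value for base2 with $n=2$. We know of no corresponding result for eight points in a cube. Our proof for that case adopts his subdivision into half-size boxes and the idea of his Lemma 1, which estimates an isolated point together with a crowded box.

The *minimum* distance of points in a cube has been studied much more (Schaer, 1966). At most 17 points of the unit four-dimensional cube can have mutual distances at least one, as the vertices and the centre do (Bálint and Bálint, 2003; Adamko, 2019). Upper bounds on the minimum do not bound the average. Good packings do provide competitors, however, and Section 5 adapts familiar ones.

### 2.2 Optimal Signals in Gaussian Noise

Prediction accuracy is the probability of correct decoding on a Gaussian channel. Under an energy constraint and with enough dimensions, the regular simplex is optimal (Mulgund, 2026). Our problem has an amplitude constraint and exponentially many signals.

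Our upper bound starts from a form of the meta-converse of Polyanskiy et al. (2010). Vazquez-Vilar et al. (2018) used that bound to certify the optimality of generalized perfect codes. What we add is an auxiliary function for which the cube attains the bound, and an estimate valid for every position of a competing embedding.

## 3. Background

### 3.1 Continuous Diffusion for Categorical Data

A *codebook* $E=(e_1,\dots,e_V)$ is a list of points of $[-1,1]^n$, considered up to relabelling. Repetitions are allowed. The noisy embedding at time $t$ is $\alpha_te_k+\sigma_tZ$, where $Z$ is standard Gaussian with density $\gamma$. Put $s=\alpha_t/\sigma_t$. For equally likely tokens, predicting the most probable token has accuracy

$$A_s(E)=\frac1V\int_{\mathbb R^n}\max_k\gamma(y-se_k)\,dy. \tag{1}$$

With $\|\cdot\|$ denoting the Euclidean norm, the distance criterion is

$$D(E)=\frac1V\sum_k\rho(e_k),\qquad \rho(e_k)=\min_{i\ne k}\|e_i-e_k\|^2 .$$

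We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $z_+=\max(z,0)$.

### 3.2 Finite Scalar Quantization

The base2 and base3 codebooks are $E_2=\{-1,1\}^n$ and $E_3=\{-1,0,1\}^n$. They satisfy $D(E_2)=4$ and $D(E_3)=1$. We always compare $E_L$ with codebooks of the same size $L^n$.

Let $d(E,E')$ be the minimum over relabellings of $\max_k\|e_k-e_k'\|_\infty$. The *radius of strict optimality* is

$$R_L(n)=\inf\{d(E,E_L):\ E\ne E_L,\ D(E)\ge D(E_L)\},$$

with $\inf\emptyset=\infty$. Every nontrivial joint perturbation smaller than $R_L(n)$ strictly decreases $D$.

## 4. Optimality Properties of FSQ Codebooks

### 4.1 Separation of Diffusion Paths

Consider two reverse diffusion bridges with a common starting point, stopped at a fixed positive time. Their KL divergence is proportional to the squared distance between their targets (Popov et al., 2026, Statement 4.2). Thus $D$ measures the average divergence between the path of a token and that of its closest competitor.

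Our first result strengthens the local optimality theorem of that paper.

**Theorem 4.1.**

(a) For $n\ge4$ we have $4/(n+1)\le R_2(n)\le4/n$. For $n\ge7$,
$$R_2(n)=4/n .$$

(b) We have $R_3(n)\ge1/(3n)$ for all $n$, and $R_3(n)\le2/n$ for $n\ge4$.

The proof is in Appendix A. Averaging over the edges of the grid gives the correct order, and the exact value comes from a Poincaré inequality on the discrete cube. In low dimensions base2 needs no restriction on the perturbation.

**Theorem 4.2.** The codebook $E_2$ is the unique global maximizer of $D$ if and only if $n\le3$. For $n=4$ another codebook has the same value, and for $n\ge5$ another has a larger value. The codebook $E_3$ is not a global maximizer for any $n$.

Appendix B contains the proof. Its main case says that the squared nearest neighbour distances of eight points in a unit cube sum to at most 8, with equality only for the eight vertices.

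### 4.2 Prediction Accuracy

The Best Accuracy Hypothesis asserts that $E_2$ and $E_3$ maximize (1) at every noise level. Define

$$s_n=\sqrt{\frac\pi2}\,\frac{(\ln n)^2}{n}.$$

**Theorem 4.3.**

(a) For every $n$ and $0<s\le1/(2000n)$, the codebook $E_2$ is the unique global maximizer of $A_s$.

(b) Fix $\xi\in(0,1)$ and let $n$ be sufficiently large. Then $E_2$ is the unique global maximizer for all $0<s\le(1-\xi)s_n$, and it is not a maximizer for any $s\ge(1+\xi)s_n$.

(c) For $n\ge5$, $E_2$ is not a maximizer when $s^2>8n\ln2/(n-4)$. For each $n\ge2$, $E_3$ is not a maximizer when $s>0$ is sufficiently small.

The proof is in Appendix C. The hypothesis is therefore false in general, but it holds for base2 at the noisy end of the diffusion.

## 5. Explicit Codebooks

Write $\mathbf 1=(1,\dots,1)$.

### 5.1 Moving a Corner

Let $n\ge4$. In $E_2$, replace $\mathbf 1$ by $(1-\varepsilon)\mathbf 1$ with $4/n\le\varepsilon\le1$. The new entry has

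$$\rho=(2-\varepsilon)^2+(n-1)\varepsilon^2=4+\varepsilon(n\varepsilon-4)\ge4,$$

and all other entries keep $\rho=4$. Hence $D=4$ at $\varepsilon=4/n$. For larger $\varepsilon$, which is possible when $n\ge5$, we get $D>4$.

In $E_3$, make the same replacement with $\varepsilon=2/n\le1/2$. The new entry has $\rho=(1-\varepsilon)^2+(n-1)\varepsilon^2=1$, so $D=1$.

### 5.2 Improving on Base3

For $n\le3$, place one entry at each of $2^n-1$ vertices and all remaining entries at the last vertex. Then $D=4(2^n-1)/3^n$, which equals $4/3$, $4/3$ and $28/27$ for $n=1,2,3$. By continuity, the entries can be made distinct while keeping $D>1$.

For $n\ge4$, all distances in $E_3\cup\{\pm\frac12\}^n$ are at least one. Keep $\mathbf 1$ and delete $2^n$ other points, including $\frac12\mathbf 1$ and the $n$ grid neighbours of $\mathbf 1$. Now $\rho(\mathbf 1)\ge2$, so $D>1$.

The gap is substantial for the $3^8=6561$ speech tokens used by Popov et al. Take the 3281 points of $\{0,2,4\}^8$ whose coordinate sum is divisible by four, and their translates by $\mathbf 1$. These 6562 points belong to a scaled copy of the Gosset lattice. They lie in $[0,5]^8$ and have squared distances at least 8. Rescaling to $[-1,1]^8$ and deleting one point gives $D\ge32/25$.

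## 6. Conclusion

Both FSQ codebooks are strict local maximizers of $D$ under joint perturbations, with radius of order $1/n$ in high dimensions. Unique global optimality holds only for base2 with $n\le3$. For accuracy, base2 FSQ is globally optimal up to the asymptotic threshold $s_n$.

We have not determined whether $D>4$ is possible for base2 with $n=4$. The exact radius remains open for base3, and for base2 with $n=4,5,6$. So does the base2 accuracy hypothesis over the full range of noise levels for $n=2,3,4$. All results concern latent geometry and make no claim about the quality of trained speech models.

## Appendix A. Proof of Theorem 4.1

Section 5.1 gives the upper bounds. We prove the lower bounds.

### A.1 Base2: Averaging over Edges

Index the entries by vertices $v\in\{\pm1\}^n$, and suppose that $x_c(v)=v_c(1-b_c(v))$ with $b(v)\in[0,1]^n$. For an edge $e=vw$ in direction $c$, put

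$$\ell_e=\|x(v)-x(w)\|^2=(2-b_c(v)-b_c(w))^2+\sum_{j\ne c}(b_j(v)-b_j(w))^2 .$$

Bound each $\rho$ by the mean of the $n$ incident values $\ell_e$. For $a,a'\ge0$ we have $(a+a')^2\le2a^2+2a'^2$ and $(a-a')^2\le a^2+a'^2$. Hence

$$\sum_v(\rho(x(v))-4)\le\frac2n\sum_e(\ell_e-4)\le\frac2n\sum_{v,c}b_c(v)\big((n+1)b_c(v)-4\big). \tag{2}$$

This proves $R_2(n)\ge4/(n+1)$.

### A.2 Base2: The Exact Radius

Let $n\ge7$, $\varepsilon=4/n$ and $b=\varepsilon\beta$ with $\beta(v)\in[0,1]^n$. For an edge $e=vw$ in direction $c$, write

$$a=\beta_c(v),\quad a'=\beta_c(w),\quad u=a+a'-1,\quad \omega=\sum_{j\ne c}\beta_j(v)\beta_j(w).$$

Then $\ell_e=4+\varepsilon^2\delta_e$, where

$$\delta_e=(a+a')^2-n(a+a')+\sum_{j\ne c}(\beta_j(v)-\beta_j(w))^2\le-u(n-2-u). \tag{3}$$

Put $g(v)=\min_{e\ni v}\delta_e$ and $h(v)=(-g(v))_+$. We first show that $\sum_vg(v)\le0$.

**Step 1: cancellation.** The numbers $f_c(v)=\|\beta(v)\|^2-n\beta_c(v)^2$ sum to zero over $c$. Expanding the squares gives $\delta_e=f_c(v)+f_c(w)+\eta_e$, with

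$$\eta_e=nu(1+u)-(2n-2)aa'-2\omega .$$

Thus $\sum_e\delta_e=\sum_e\eta_e$.

Call $e$ *bad* if $\eta_e>0$. This requires $u>0$. Since $aa'\ge u$, a bad edge satisfies

$$0<\eta_e\le u(nu-n+2)-2\omega\le2u-2\omega .$$

It follows that $a,a'\ge u>1-2/n\ge5/7$. By (3), both endpoints have $h\ge(n-3)u$.

**Step 2: charging the bad edges.** Let $k(v)$ count the bad edges at $v$, and let $e=vw$ be bad. If the edges in some direction $j\ne c$ are bad at both $v$ and $w$, that direction contributes more than $25/49>1/2$ to $\omega$. Since $\omega<1$, there is at most one such direction. There are two cases:

- There is none. Then $k(v)+k(w)\le n+1$ and $\eta_e\le2u$.
- There is one. Then $k(v)+k(w)\le n+2$ and $\eta_e\le2u-1\le u$.

Charge the fraction $k(w)/(k(v)+k(w))$ of $\eta_e$ to $v$ and the rest to $w$. For $k\le n$ we have $1-\frac k{n+2}\le2(1-\frac k{n+1})$. So in both cases the charge to $v$ is at most $2u(1-\frac{k(v)}{n+1})$. The total charge to $v$ is at most

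$$\frac{2h(v)}{n-3}\,k(v)\Big(1-\frac{k(v)}{n+1}\Big)\le\frac{n+1}{2(n-3)}\,h(v)\le h(v).$$

Therefore

$$\sum_e\delta_e\le\sum_vh(v). \tag{4}$$

**Step 3: the Poincaré inequality.** Let $\bar g$ be the mean of $g$. Join each ordered pair of vertices by changing the differing coordinates in increasing order. Each edge lies on $2^n$ of these paths. The triangle inequality then gives the classical estimate

$$\sum_v|g(v)-\bar g|\le2^{-n}\sum_{v,w}|g(v)-g(w)|\le\sum_{e=vw}|g(v)-g(w)|.$$

Since $\delta_{vw}\ge\max(g(v),g(w))$, we obtain

$$\sum_e\delta_e\ge\frac n2\sum_vg(v)+\frac12\sum_{e=vw}|g(v)-g(w)|\ge\frac n2\sum_vg(v)+\sum_v(\bar g-g(v))_+ .$$

If $\bar g>0$, the right side exceeds $\sum_vh(v)$, contradicting (4). Hence $\sum_vg(v)\le0$.

**Step 4: strictness.** A nonzero perturbation smaller than $\varepsilon$ has the form $b=\mu\varepsilon\beta$, with $0<\mu<1$ and $\max_{v,c}\beta_c(v)=1$. For this perturbation,

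$$\ell_e-4=\varepsilon^2\big(\mu^2\delta_e-\mu(1-\mu)n(a+a')\big).$$

So $\rho(x(v))-4\le\varepsilon^2\mu^2g(v)$ for every $v$.

Choose $v,c$ with $\beta_c(v)=1$. The corresponding edge has $\delta_e\le0$ by (3), whereas edges with $a+a'=0$ have $\delta_e\ge0$. Thus $g(v)$ is attained on an edge with $a+a'>0$, and the inequality at this $v$ is strict. Summing gives $D<4$.

### A.3 Base3

Write the entries as $v+z(v)$ for $v\in E_3$. For each $v$ and direction $c$, select a grid neighbour in that direction. It is unique if $v_c=\pm1$. If $v_c=0$, select the one towards which $z_c(v)$ points, or either one if $z_c(v)=0$.

Consider a grid line in direction $c$. Its points at $-1,0,1$ have displacements $a,m,-a'$ in that direction, with $a,a'\ge0$. By symmetry assume $m\ge0$. The three selected squared distances sum to

$$3+2(m-a)-4(m+a')+\sum_{\text{selected }(v,w)}\|z(v)-z(w)\|^2 .$$

Each point occurs in at most three selected pairs, so this is at most

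$$3+\sum_{v\text{ on the line}}\big(-2|z_c(v)|+6\|z(v)\|^2\big).$$

Summing over all lines gives

$$n\,3^n(D-1)\le\sum_{v,c}|z_c(v)|\big(6n|z_c(v)|-2\big).$$

The right side is negative when $0<\max_{v,c}|z_c(v)|<1/(3n)$. ∎

## Appendix B. Proof of Theorem 4.2

Section 5 proves the negative statements. The base2 case $n=1$ is immediate, so let $n\in\{2,3\}$ and put $S=\sum_k\rho(e_k)$.

Assign each entry $x$ to one closed orthant containing it, and put $b_c(x)=1-|x_c|$. An orthant is *crowded* if it receives at least two entries. An entry that is alone in its orthant is a *single*.

Suppose first that no orthant is crowded. Then (2) gives $D\le4$. Equality forces all edges at each vertex to have the same length, and hence all $\ell_e=4$. Suppose $M=\max_{x,c}b_c(x)>0$, and take the edge at a maximizing entry in a maximizing direction. It has $\ell_e\le(2-M)^2+2M^2<4$. So equality holds only for $E_2$.

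Next let $n=2$ and let some quadrant be crowded. Entries in crowded quadrants have $\rho\le2$. With at most one single, $S\le8+6<16$. With two singles only one quadrant is empty, so each single has an occupied adjacent quadrant and $\rho\le5$. Then $S\le10+4<16$.

It remains to prove that $S<32$ when $n=3$ and some octant is crowded.

### B.1 Basic Estimates

View the octants as the vertices of the cube graph, with Hamming distance. A single is *near* if its octant is adjacent to a crowded one, and *far* otherwise.

**(i)** Entries in octants at distance $h$ have squared distance at most $4h+(3-h)=3+3h$.

**(ii)** Two distinct octants and their neighbours make up at least six octants.

**(iii)** By convexity, the squared pairwise differences of $j$ numbers in an interval of length $M$ sum to at most $\lfloor j^2/4\rfloor M^2$. In particular, any three entries satisfy

$$\rho(x)+\rho(y)\le\tfrac23\big(\|x-y\|^2+\|x-z\|^2+\|y-z\|^2\big)\le16 .$$

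**(iv)** Let a crowded octant $C$ have $j$ entries, and put $M_c=\max_{x\in C}b_c(x)$. Averaging over the other entries of $C$ and using (iii),

$$\sum_{x\in C}\rho(x)\le\sum_{c=1}^3w_jM_c^2,\qquad w_j=\frac{2\lfloor j^2/4\rfloor}{j-1}.$$

Here $w_2=w_3=2$, $w_4=8/3$ and $w_5=3$. The bound is at most 3 per entry if $j=2$, and at most 2 per entry if $j\ge3$. We call the term $w_jM_c^2$ the *slot* $(C,c)$.

**(v)** Let $j\le5$. Suppose the octant of a single $x$ is at distance $h$ from $C$ and differs from it in coordinate $c$. Compare $x$ with an entry of $C$ attaining $M_c$. Since $(2-M_c)^2\le4-3M_c^2$,

$$\rho(x)+w_jM_c^2\le3+3h-(3-w_j)M_c^2\le3+3h .$$

We say that $x$ is *attached* to this slot. Each slot may be used once. Distinct near singles can be attached to distinct slots, at a cost of 6 each. For $j\le3$, that cost is attained only if $\rho(x)=6$.

**(vi)** Suppose $\rho(y)=6$ and $x,z$ lie in two different octants adjacent to that of $y$. Then $\|x-z\|^2=2$.

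Indeed, let the two directions be 1 and 2. Equality holds in (i) for both pairs. This forces $b_1(y)=b_1(x)=0$ and $b_2(y)=b_2(z)=0$. It then forces $b_2(x)=b_1(z)=1$ and $b_3(x)=b_3(z)=1-b_3(y)$, which gives the claim.

When there is only one crowded octant $C$, we name the others as follows. The octant $N_c$ differs from $C$ only in coordinate $c$. The octant $F_c$ differs from $C$ in the other two coordinates, and $O$ is opposite to $C$. Singles take the names of their octants.

**(vii)** If $O,F_1,F_2,F_3$ are all singles, their values of $\rho$ sum to at most 21.

Indeed, by averaging, the sum is at most

$$\sum_c\|O-F_c\|^2+\frac13\sum_{i<j}\|F_i-F_j\|^2 .$$

Each coordinate contributes at most

$$(1+o)^2+(o-y)^2+(o-z)^2+\tfrac13\big((1+y)^2+(1+z)^2+(y-z)^2\big)$$

for some $o,y,z\in[0,1]$. This function is convex and is at most 7 on $\{0,1\}^3$.

### B.2 At Most Five Singles

Let $l$ be the number of near singles.

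**Zero or one single.** With none, $S\le24$. With one, some octant has at least three entries, so $S\le18+12$.

**Two singles.** If some octant has at least three entries, (iii) and (iv) give $S\le16+15$. Otherwise there are three crowded pairs. By (ii) applied to the singles, one of them is near, and we attach it. The other is within distance two of a crowded octant. Eight slots remain, so $S\le6+9+16=31$.

**Three singles, one crowded octant.** For each single, record the set of coordinates in which its octant differs from $C$. These are three distinct nonempty sets. If they have distinct representatives, attaching all three singles gives $S\le12+9+9=30$. Otherwise, by Hall's theorem, they are the three nonempty subsets of a two-element set. Then $S\le6+6+9+3w_5=30$.

**Three singles, two crowded octants.** The crowded octants have two and three entries, so there are six slots, each at most 2. By (ii), $l\ge1$. If $l\ge2$, attaching two near singles gives $S\le12+9+8=29$.

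Let $l=1$. Each octant has only one opposite, so the two far singles can be matched with different crowded octants at distance two. Each has two possible slots there, and the near single takes at most one. Attaching all three gives $S\le6+9+9+6=30$.

**Four singles, two crowded octants.** Only two octants are empty, so every single has $\rho\le6$. By (ii), $l\ge2$. Attaching the near singles gives $S\le24+2(6-l)\le32$.

Equality requires $l=2$ and $\rho=6$ for all singles. By (ii), the two far singles have at least four other neighbouring octants. None is crowded and at most two are empty, so one holds a near single. Applying (vi) to that single gives a far single with $\rho\le2$, a contradiction.

**Four singles, one crowded octant.** Suppose first that every single has an occupied adjacent octant. If $l\ge1$, then $S\le24+16/3$. If $l=0$, then $S\le21+8$ by (vii).

Otherwise the three empty octants are exactly the neighbours of one single. Up to symmetry, it is $O$ or $F_1$. In the first case the singles are $O,N_1,N_2,N_3$, and attaching the near ones gives $S\le12+18$. In the second they are $F_1,F_2,F_3,N_1$. Attach $N_1$ in direction 1 and $F_1$ in direction 2. Both $F_2$ and $F_3$ are adjacent to $N_1$, so $S\le6+9+12+8/3<32$.

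**Five singles.** One octant has three entries and two are empty. Thus $l\ge1$, and every single has $\rho\le6$. Attach the near singles. If $l=3$, then $S\le30$. If $l=1$, then $S\le6+4+21$ by (vii).

If $l=2$, then $S\le32$, and equality requires $\rho=6$ for all singles. At most one $F_c$ is empty, so a near single is adjacent to a far single. This contradicts (vi) as before.

### B.3 Six Singles

Now $C$ holds a pair and exactly one octant is empty. Define

$$\psi_c(x)=b_1(x)+b_2(x)+b_3(x)-3b_c(x).$$

Then $\sum_c\psi_c(x)=0$ and $\psi_c(x)\ge-2$. Singles $x,y$ that are adjacent in direction $c$ satisfy

$$\|x-y\|^2\le4+\psi_c(x)+\psi_c(y). \tag{5}$$

This follows from $(2-a-a')^2\le4-2a-2a'$ and $(a-a')^2\le a+a'$ on $[0,1]^2$.

Let $T$ be the sum of $\rho$ over the pair and the near singles. We claim that

$$T\le9+2l+\frac12\sum_{N_c\text{ occupied}}\psi_c(N_c),\qquad l\in\{2,3\}. \tag{6}$$

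Use (iv) for the pair, and compare each $N_c$ with an entry of $C$ attaining $M_c$. If $N_c$ is occupied, coordinate $c$ contributes at most

$$2M_c^2+(2-a-M_c)^2+\sum_{i=1}^{l-1}\max(y_i,M_c)\le\frac{l+7}2-a+\frac12\sum_{i=1}^{l-1}y_i .$$

Here $a=b_c(N_c)$, and the $y_i$ are the values of $b_c$ at the other near singles. By convexity it suffices to check this inequality when all variables are 0 or 1. The left side is then $l+2-a$ if $M_c=1$, and $4-3a+\sum_i y_i$ if $M_c=0$. Both obey the bound. If $N_c$ is empty, then $l=2$ and coordinate $c$ contributes at most 4. Summing over $c$ proves (6).

Let $H$ be half the sum of squared distances over all adjacent pairs of singles. Bound $T+H$ by (5) and (6). At each single, $\psi_c/2$ occurs once for every direction leading to an occupied octant. These terms cancel unless the single is adjacent to the empty octant, in which case they sum to at most 1.

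*The empty octant is $O$ or some $F_c$.* There are six edges between singles, and three singles are adjacent to the empty octant. So $T+H\le15+12+3=30$. Give each occupied $F_c$ its two edges to near singles. Give $O$, if occupied, its two edges to singles. No edge is used twice, so averaging gives $S\le T+H\le30$.

*The empty octant is some $N_c$, say $N_3$.* There are seven edges between singles, and two singles are adjacent to the empty octant. So $T+H\le13+14+2=29$. Give $F_3$ its edges to $N_1,N_2$, give $F_1$ its edges to $N_2,O$, and give $F_2$ its edges to $N_1,O$. The remaining edge $OF_3$ accounts for half of $\rho(O)$. Thus

$$S\le T+H+\rho(O)/2\le32 .$$

Equality requires $\rho(O)=6$ and $\rho(F_1)=\|F_1-O\|^2=6$. But (vi) then gives $\|F_1-F_2\|^2=2$. Hence $S<32$ in all cases. ∎

## Appendix C. Proof of Theorem 4.3

Put $\kappa=\sqrt{2/\pi}<0.8$. The function $p(r)=\varphi(r-s)/\Phi(s)$ is a probability density on $[0,\infty)$, and $p\le\kappa$. The measure $d\nu=\prod_ip(|y_i|)\,dy$ gives mass one to each orthant. Define

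$$U_x(y)=\sum_i\Big(|y_i|-x_iy_i-\frac s2(1-x_i^2)\Big),\qquad m(y)=\min_i|y_i| .$$

For $V=2^n$, formula (1) becomes

$$A_s(E)=2^{-n}\Phi(s)^nI(E),\qquad I(E)=\int\max_ke^{-sU_{e_k}}\,d\nu .$$

For a vertex $v$ we have $U_v=0$ on its own orthant and $U_v\ge2m$ elsewhere. In particular, $I(E_2)=2^n$.

### C.1 Optimality below the Threshold

**Lemma C.1.** Let $0<s\le1$. Suppose that some $\lambda\ge2$ satisfies

$$1000\max(\lambda,n)\exp\Big(\frac{\kappa n}{2\lambda}+\frac{\lambda s}2\Big)\le\lambda^2. \tag{7}$$

Then $E_2$ is the unique maximizer of $A_s$.

*Proof.* **Step 1: reduction to one entry.** Put $\tau=1/\max(\lambda,n)$ and

$$\theta(y)=e^{-2s\min(m(y),\tau)},\qquad G(x)=\int(e^{-sU_x}-\theta)_+\,d\nu .$$

Every codebook satisfies

$$I(E)\le\int\theta\,d\nu+\sum_kG(e_k). \tag{8}$$

At every vertex, $G$ takes the value $G_0=\int_{[0,\infty)^n}(1-\theta)\,d\nu$. So $E_2$ attains equality in (8). Within an orthant, the set $\{m\ge\tau\}$ has mass at least $1-n\kappa\tau>1/5$. Hence

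$$G_0\ge\tfrac15(1-e^{-2s\tau})\ge\tfrac15\cdot\tfrac23s\tau>s\tau/8. \tag{9}$$

It suffices to prove that $G(x)<G_0$ whenever $x$ is not a vertex. Then (8) gives $I(E)\le2^n$, and equality forces all entries to be vertices. A list of vertices that omits one of them has $I(E)<2^n$, so uniqueness follows.

**Step 2: convexity near a vertex.** By symmetry, write $x=\mathbf 1-b$ with $b\in[0,1]^n$. Put $\bar b_i=\min(b_i,1/2)$ and

$$W_b(y)=\sum_i\big(|y_i|-(1-b_i)y_i-s\bar b_i\big),\qquad \widetilde G(b)=\int(e^{-sW_b}-\theta)_+\,d\nu .$$

Since $(1-x_i^2)/2\le\bar b_i$, we have $G(x)\le\widetilde G(b)$. Also $\widetilde G(0)=G_0$. On the simplex $\sum_i b_i\le1/2$, the function $W_b$ is affine in $b$, so $\widetilde G$ is convex there. It therefore suffices to prove $\widetilde G(b)<G_0$ whenever $\sum_i b_i\ge1/2$.

**Step 3: an exponential bound.** We have $e^{-2s\tau}\le\theta$ and $\lambda\tau\le1$. Since $\lambda\ge s$, we also have $(e^{sw}-1)_+\le(s/\lambda)e^{\lambda w}$ for all real $w$. Taking $w=2\tau-W_b$ gives

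$$\widetilde G(b)\le\frac{e^2s}\lambda\int e^{-\lambda W_b}d\nu=\frac{e^2s}\lambda\prod_ie^{\lambda s\bar b_i}\big[\Lambda(\lambda b_i)+\Lambda(\lambda(2-b_i))\big], \tag{10}$$

where $\Lambda(z)=\int_0^\infty e^{-zr}p(r)\,dr$. Because $p$ is a probability density bounded by $\kappa<1$,

$$\Lambda(z)\le\frac\kappa z,\qquad \Lambda(z)\le\int_0^1e^{-zr}dr\le\frac1{1+z/2}.$$

Let $a\in[0,1]$ and $z=\lambda a$. Using $1/(2-a)\le(1+a)/2$, we get

$$\Big(1+\frac z8\Big)\big[\Lambda(z)+\Lambda(\lambda(2-a))\big]\le1+\frac\kappa{2\lambda}-\frac{3z/8}{1+z/2}+\frac\kappa{2\lambda}\Big(a+\frac{z(1+a)}8\Big).$$

The last term is at most $3z/(8\lambda)$, since $a\le z/2$. Moreover $1+z/2\le\lambda$. So the right side is at most $1+\kappa/(2\lambda)$.

Bernoulli's inequality gives $1+\lambda b_i/8\ge(1+\lambda/16)^{2\bar b_i}$. The $i$-th factor in (10) is therefore at most

$$e^{\kappa/(2\lambda)}Q^{2\bar b_i},\qquad Q=\frac{e^{\lambda s/2}}{1+\lambda/16}.$$

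Condition (7) implies $Q<1$. If $\sum_i b_i\ge1/2$, then $\sum_i2\bar b_i\ge1$. By (7) and (9),

$$\widetilde G(b)\le\frac{16e^2s}{\lambda^2}\exp\Big(\frac{\kappa n}{2\lambda}+\frac{\lambda s}2\Big)\le\frac{16e^2}{1000}\,s\tau<\frac{s\tau}8<G_0 .$$

This proves the lemma. ∎

For part (a), take $\lambda=2000n$. For the first half of (b), take $\lambda=\kappa n/\ln n$. When $s\le(1-\xi)s_n$, the left side of (7) is at most $1000n^{2-\xi/2}$. This is less than $\lambda^2$ for large $n$.

### C.2 Failure for $(1+\xi)s_n\le s\le4$

Below, $c,c',C>0$ are absolute constants. Delete one vertex from $E_2$ and insert the edge midpoint $x=(0,1,\dots,1)$.

The deletion changes the integrand of $I$ on one orthant only, from 1 to $e^{-2sm}$. The hazard rate of $p$ is $\varphi(r-s)/\Phi(s-r)$. It increases with $r-s$, so it is at least $\varphi(4)/\Phi(4)$. The mean of $m$ over an orthant is therefore $O(1/n)$, and the loss is at most $Cs/n$.

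The insertion gains at least

$$\int(e^{-sU_x}-1)_+d\nu\ge s\int\Big(\frac s2-|y_1|-2\sum_{i\ge2}(-y_i)_+\Big)_+d\nu .$$

Restrict this integral to the region where exactly $k$ of $y_2,\dots,y_n$ are negative. Use $p\ge p(0)$ on $[0,s]$ for these coordinates and for $y_1$. Integration over the resulting simplex bounds the gain below by

$$\frac{p(0)s^3}2\binom{n-1}k\frac{(p(0)s/4)^k}{(k+2)!}. \tag{11}$$

If $n^{-1/3}\le s\le4$, take $k=0$. The gain is at least $csn^{-2/3}$, which exceeds the loss for large $n$.

If $(1+\xi)s_n\le s\le n^{-1/3}$, take $k=\lfloor\frac12\ln n\rfloor$. In this range $p(0)\to\kappa$ uniformly. So for large $n$,

$$(n-k)p(0)s/4\ge(1+\xi/2)k^2 .$$

Now use $\binom{n-1}k\ge(n-k)^k/k!$, $k!\le e\sqrt k\,(k/e)^k$ and $e^{2k}\ge n/e^2$. Since $s\ge1/n$, expression (11) is at least

$$c's^3n\,\frac{(1+\xi/2)^k}{k^3}\ge\frac{c's}n\cdot\frac{(1+\xi/2)^k}{k^3}.$$

The last factor tends to infinity, so the gain again exceeds the loss.

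### C.3 Failure for Large $s$

Now replace a vertex by the origin, and work with the integral in (1). For any $a,a'\in\mathbb R^n$,

$$\int\min\big(\gamma(y-a),\gamma(y-a')\big)dy=2\Phi(-\|a-a'\|/2).$$

Comparison with one adjacent vertex shows that the deletion loses at most $1-2\Phi(-s)$. Summing the overlaps with all vertices shows that the insertion gains at least $1-2^{n+1}\Phi(-s\sqrt n/2)$.

The function $e^{z^2/2}\Phi(-z)=\int_0^\infty\varphi(r)e^{-zr}dr$ is decreasing. For $n\ge5$ this gives

$$2^n\Phi(-s\sqrt n/2)\le2^ne^{-(n-4)s^2/8}\,\Phi(-s).$$

So the gain exceeds the loss when $s^2>8n\ln2/(n-4)$. This is the first claim of (c). For $n\ge7$ it covers all $s\ge4$, which completes (b).

### C.4 Base3

Fix $n\ge2$ and let $s\le1$. In $E_3$, replace the origin by $x=(\frac12,1,\dots,1)$.

Deleting the origin changes the integrand of (1) only on $[-s/2,s/2]^n$. There, comparison with the entry $(1,0,\dots,0)$ bounds the decrease by $\gamma(y)(1-e^{sy_1-s^2/2})\le s^2$. The loss is at most $s^{n+2}$.

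Consider the box given by $|y_1-s/2|\le s/8$ and $1\le y_i\le2$ for $i\ge2$. On this box,

$$\gamma(y-sx)\ge e^{s^2/16}\max_{v\in E_3}\gamma(y-sv).$$

The box has volume $s/4$, and the maximum on the right is bounded below by a positive constant depending only on $n$. The gain is therefore at least $c_ns^3$ with $c_n>0$. This exceeds $s^{n+2}$ for small $s$. ∎
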